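# A short proof of the $O(\sqrt n L)$ iteration bound for the Gonzaga–Todd primal-dual affine algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Gonzaga and Todd lowers a primal-dual potential function for linear programming by a scaled projected gradient step in one of the two spaces. From a strictly feasible pair of potential $O(\sqrt nL)$, it needs $O(\sqrt nL)$ iterations. The difficulty is to show that one of the two projected gradients is always large. We derive this from the triangle inequality, applied to four vectors of square roots. The proof uses neither the central path nor any theory of Newton's method, and it recovers the original constants for a wider range of parameters. We also shorten the proof of their bound on the R-order of convergence, replacing its nondegeneracy assumption by a count of the positive components of an optimal pair.

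## 1. Introduction

This paper gives a new analysis of the algorithm of Gonzaga and Todd [2] for the problem

$$\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\quad x\ge0,$$

in $n$ variables, and its dual

$$\text{(D)}\qquad \max\ b^Ty,\qquad A^Ty+s=c,\quad s\ge0.$$

We call $s$ feasible if it satisfies the constraints of (D) for some $y$. Let $U_+$ be the set of feasible pairs $(x,s)$ with $x>0$ and $s>0$, which we assume is nonempty. Let $F$ be a matrix whose row space is the null space of $A$. Primal feasible points differ by vectors in the null space of $A$, and dual ones by vectors in its orthogonal complement, the null space of $F$. Thus feasible points $x,x',s,s'$ always satisfy $(x-x')^T(s-s')=0$, that is,

$$x^Ts+x'^Ts'=x^Ts'+x'^Ts. \tag{1}$$

Fix $\nu>0$ and put $\rho=n+\nu\sqrt n$. The potential function of Tanabe [9] and Todd and Ye [11] is defined on $U_+$ by

$$\phi(x,s):=\rho\ln x^Ts-\sum_j\ln x_js_j. \tag{2}$$

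No product $x_js_j$ exceeds the duality gap $x^Ts$, so

$$\phi(x,s)\ge\nu\sqrt n\,\ln x^Ts. \tag{3}$$

The main result of [2] is that, for $\nu\ge2$, a scaled projected gradient step in $x$ alone or in $s$ alone can always lower $\phi$ by $1/40$. By (3), if $\nu$ is constant and the initial potential is $O(\sqrt nL)$, the gap then reaches $2^{-2L}$ in $O(\sqrt nL)$ iterations. Here $L$ is the input size, and, as in [2], the starting pair is taken as given.

It is routine to show that a large projected gradient gives a good step. The work lies in ruling out two small ones. Gonzaga and Todd introduce primal and dual barrier problems and use the existence of their minimizers, which form the central path. They bound the distance from each iterate to its minimizer, convert these distances into bounds on objective values, and compare the resulting gap with the gap on the path.

Related methods, surveyed by Todd [10], meet the same difficulty in other ways. Ye [12] and Freund [1] answer a small primal gradient by moving to a dual estimate. This is a different dual step, and it needs a potential estimate of its own. Kojima, Mizuno and Yoshise [3] use a symmetric scaling, together with a lower bound on the scaled gradient in terms of the least product $x_js_j$ (see also [7, Lemma 3]). To use that bound here, one must prove it and then convert between three scalings. Nesterov [4] treats conic problems through a convex potential and the theory of self-concordant barriers.

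Our argument replaces this part of the analysis by one inequality: if the norms $\delta_P,\delta_D$ of the two projected gradients are at most one, then

$$\sqrt\rho\le\sqrt n+\delta_P+\delta_D.$$

Its ingredients are well known. The dual estimate $s'$ below is the one used by Ye [12] and by Roos and Vial [6]. Both it and its primal counterpart $x'$ supply search directions in a method of Nesterov and Nemirovskii [5], as described in [8, section 3]. Square roots of the products $x_js_j$ are familiar from [3]. What we have not seen before is the observation that (1) forces two parallelograms built from such square roots to have diagonals of the same lengths.

Section 2 proves the inequality. Section 3 states the algorithm and completes the proof of the iteration bound. Section 4 uses (1) again to prove the result of [2] on the order of convergence, and section 5 has some closing comments.

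## 2. Preliminaries

### 2.1 Scaled gradients

Norms are Euclidean, $e$ is the all-ones vector, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $P_M$ is the orthogonal projection onto the null space of $M$. Fix $(x,s)\in U_+$ and let $\alpha=\rho/x^Ts$. Then $X\nabla_x\phi=S\nabla_s\phi=\alpha Xs-e$.

**Definition 2.1.** The primal and dual scaled projected gradients, and their norms, are

$$p:=P_{AX}(\alpha Xs-e),\qquad q:=P_{FS}(\alpha Xs-e),\qquad \delta_P:=\|p\|,\qquad \delta_D:=\|q\|.$$

These norms are the quantities $\delta^P(x,\alpha)$ and $\delta^D(s,\alpha)$ of [2].

Projecting onto the null space of a matrix subtracts a vector in its row space. Hence $p=\alpha X(s-A^Ty)-e$ and $q=\alpha S(x-F^Tz)-e$ for some $y$ and $z$. The points $s':=s-A^Ty$ and $x':=x-F^Tz$ satisfy the equality constraints of (D) and (P), and

$$\alpha x_js'_j=1+p_j,\qquad \alpha x'_js_j=1+q_j\qquad\text{for all }j. \tag{4}$$

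### 2.2 A lower bound on their norms

**Proposition 2.1.** *If $\delta_P\le1$ and $\delta_D\le1$, then $\sqrt\rho\le\sqrt n+\delta_P+\delta_D$.*

**Proof.** By (4), $x'$ and $s'$ are nonnegative, so we may define vectors $u,u',v,w$ by

$$u_j=\sqrt{\alpha x_js_j},\qquad u'_j=\sqrt{\alpha x'_js'_j},\qquad v_j=\sqrt{\alpha x_js'_j},\qquad w_j=\sqrt{\alpha x'_js_j}.$$

Equation (1) says that $\|u\|^2+\|u'\|^2=\|v\|^2+\|w\|^2$, and $u^Tu'=v^Tw$ holds term by term. Therefore $\|u\pm u'\|=\|v\pm w\|$ for each choice of sign. The triangle inequality now gives

$$2\|u\|\le\|u+u'\|+\|u-u'\|=\|v+w\|+\|v-w\|\le2\|e\|+2\|v-e\|+2\|w-e\|.$$

Here $\|u\|=\sqrt\rho$ and $\|e\|=\sqrt n$. Finally, $|\sqrt t-1|\le|t-1|$ for $t\ge0$, so (4) gives $\|v-e\|\le\delta_P$ and $\|w-e\|\le\delta_D$. ∎

**Corollary 2.1.** *If $0<\Delta\le1/4$ and $\Delta<\nu/5$, then $\max\{\delta_P,\delta_D\}>\Delta$ at every pair in $U_+$.*

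**Proof.** Otherwise $\rho\le(\sqrt n+2\Delta)^2\le n+5\Delta\sqrt n<\rho$. ∎

This contains Corollary 2.1 of [2], which requires $\Delta<\nu/6$.

## 3. The algorithm

Fix a threshold $\Delta$ as in corollary 2.1. The version stated in [2] has $\nu\ge2$ and $\Delta=1/4$. In that case the decrease $2\Delta^2/5$ below is $1/40$, and the scaled step length $2\Delta/3$ is $1/6$.

**Algorithm**

Given $(x,s)=(x^0,s^0)\in U_+$ and a tolerance $0<\eta<(x^0)^Ts^0$, repeat the following while $x^Ts>\eta$.

1. Compute $p$ and $q$.
2. Select either of these steps, subject to its condition:
   - **primal step** (if $\delta_P\ge\Delta$): $\ x^+=x-\beta Xp,\quad s^+=s$;
   - **dual step** (if $\delta_D\ge\Delta$): $\ x^+=x,\quad s^+=s-\beta Sq$.
3. Take any $\beta>0$ for which $(x^+,s^+)\in U_+$ and $\phi(x^+,s^+)\le\phi(x,s)-2\Delta^2/5$.
4. Replace $(x,s)$ by $(x^+,s^+)$.

By corollary 2.1, at least one of the two steps is available. A suitable $\beta$ comes from the usual estimate of potential reduction methods (compare [2, 12]), which we prove for completeness.

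**Proposition 3.1.** *Let $\tau=2\Delta/3$. The requirements on $\beta$ are met by $\beta=\tau/\delta_P$ for an available primal step, and by $\beta=\tau/\delta_D$ for an available dual step.*

**Proof.** For the primal step, write $x^+=X(e+h)$ with $h=-\tau p/\delta_P$. Since $AXh=0$ and $\|h\|=\tau\le1/6$, the point $x^+$ is feasible and positive. For $|t|\le1/6$,

$$t-\ln(1+t)=t^2\int_0^1\frac{\sigma\,d\sigma}{1+\sigma t}\le\frac35t^2.$$

Also $(\alpha Xs-e)^Th=p^Th=-\tau\delta_P$, because $h$ is in the null space of $AX$. Applying $\ln(1+t)\le t$ to the gap term, we obtain

$$
\begin{aligned}
\phi(x^+,s)-\phi(x,s)&=\rho\ln\Big(1+\frac{s^TXh}{x^Ts}\Big)-\sum_j\ln(1+h_j)\\
&\le(\alpha Xs-e)^Th+\sum_j\big(h_j-\ln(1+h_j)\big)\\
&\le-\tau\Delta+\tfrac35\tau^2=-\tfrac25\Delta^2.
\end{aligned}
$$

For the dual step, exchange $(x,A,p)$ with $(s,F,q)$. ∎

**Theorem 3.1.** *Let $\nu>0$, $0<\Delta\le1/4$ and $\Delta<\nu/5$. Every iteration of the algorithm can be carried out. However the permitted choices are made, it stops after at most*

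$$\Big\lceil\frac5{2\Delta^2}\Big(\phi(x^0,s^0)+\nu\sqrt n\,\ln\frac1\eta\Big)\Big\rceil$$

*iterations. For $\nu\ge2$ and $\Delta=1/4$, the leading factor is $40$. If $\nu$ and $\Delta$ are constants, $\phi(x^0,s^0)=O(\sqrt nL)$ and $\eta=2^{-2L}$, the bound is $O(\sqrt nL)$.*

**Proof.** Corollary 2.1 and proposition 3.1 give the first assertion. If the gap still exceeds $\eta$ after $k$ iterations, then (3) yields

$$\nu\sqrt n\,\ln\eta<\phi(x^0,s^0)-\tfrac25\Delta^2k,$$

and solving for $k$ gives the bound. ∎

**Remarks**

a) Simultaneous steps, also considered in [2], are covered by the same calculation. The changes in $x$ and $s$ are orthogonal, so the change in the gap has no cross term and the two estimates add. For $\nu\ge2$, steps of scaled length $1/6$ in both spaces lower $\phi$ by at least $(\delta_P+\delta_D)/6-1/30\ge1/120$. (A variable whose projected gradient vanishes is left fixed.)

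b) Proposition 2.1 gives $\max\{\delta_P,\delta_D\}>\Delta$ whenever $0<\Delta\le1$ and $4\Delta(1+\Delta)<\nu$. For example, if $\nu>8$, one of the two norms always exceeds one.

## 4. R-order of convergence

A sequence $z^k\to z^*$ has R-order at least $\omega>1$ if, for each $1<t<\omega$, there are $M>0$ and $0<\lambda<1$ with

$$\|z^k-z^*\|\le M\lambda^{t^k}\qquad\text{for all }k. \tag{5}$$

Gonzaga and Todd consider methods that change only one of $x$ and $s$ at a time and send $\phi$ to $-\infty$. They show that the R-order is at most $1+2\nu/\sqrt n$ on problems whose optimal solutions are unique and nondegenerate, with $n/2$ positive components each. We keep their idea of splitting the gap into a primal and a dual part, one of which survives each step. A crude bound on the individual products $x_js_j$ then suffices.

**Theorem 4.1.** *Suppose (P) and (D) have optimal solutions $\bar x$ and $\bar s$, each with at least $m\ge1$ positive components. Let $(x^k,s^k)\in U_+$ satisfy $\phi(x^k,s^k)\to-\infty$, and suppose that for each $k$ either $x^{k+1}=x^k$ or $s^{k+1}=s^k$. Then neither $\{x^k\}$ nor $\{s^k\}$ converges with R-order greater than*

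$$r:=1+\nu\sqrt n/m.$$

*In particular, for constant $\nu$, no algorithm generating such sequences can guarantee an R-order greater than one that is independent of $n$.*

**Proof.** Put $g_k=(x^k)^Ts^k$, $\pi_k=\bar s^Tx^k$ and $\theta_k=\bar x^Ts^k$. By (3), $g_k\to0$. Since $\bar x^T\bar s=0$, two applications of (1) give

$$\pi_k+\theta_k=g_k,\qquad (s^0)^Tx^k+(x^0)^Ts^k=g_0+g_k.$$

The second equation shows that the iterates are bounded. Hence there is a constant $C$ such that $x_j^ks_j^k\le C\bar x_js_j^k\le C\theta_k$ whenever $\bar x_j>0$. Use this for $m$ indices, and $x_j^ks_j^k\le g_k$ for the rest, to get

$$\phi(x^k,s^k)\ge(\rho-n+m)\ln g_k-m\ln(C\theta_k)=m\ln\frac{g_k^{\,r}}{C\theta_k}.$$

The left side tends to $-\infty$, so $\theta_k\ge g_k^{\,r}$ for large $k$. By symmetry the same holds for $\pi_k$. Each step preserves $\pi_k$ or $\theta_k$, so for some $K$ with $g_K<1$,

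$$g_{k+1}\ge\min\{\pi_k,\theta_k\}\ge g_k^{\,r}\qquad(k\ge K).$$

By induction, $\min\{\pi_k,\theta_k\}\ge\gamma^{r^k}$ for $k\ge K$, where $\gamma=g_K^{\,r^{1-K}}\in(0,1)$.

If $x^k\to x^*$, then $\bar s^Tx^*=\lim\pi_k=0$, and therefore

$$\|\bar s\|\,\|x^k-x^*\|\ge\pi_k\ge\gamma^{r^k}.$$

This excludes (5) for every $t>r$, as one sees by taking logarithms and dividing by $t^k$. The argument for $s^k$ uses $\theta_k$ in the same way.

For the last assertion, take $n=2m$ and minimize $\sum_{j>m}x_j$ subject to $x\ge0$ and $x_j+x_{m+j}=1$ for $j\le m$. Here $(e/2,\,c+e)\in U_+$. The solutions $\bar x=e-c$ and $\bar s=c$ are optimal and have $m$ positive components each. Thus $r=1+2\nu/\sqrt n$, which tends to one as $n$ grows. ∎

## 5. Concluding remarks

The proof of theorem 3.1 uses the orthogonality relation (1), the triangle inequality, and elementary scalar bounds for the square root and the logarithm. The saving comes from comparing $(x,s)$ with the explicit pair $(x',s')$, which the two projections already provide. No barrier minimizer has to be shown to exist, no distance to one has to be estimated, and small products $x_js_j$ need no separate treatment.

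Gonzaga and Todd also argue that a decrease of order $n^{1/4}$ should be typical. They present this as a heuristic, and we make no claim about it.
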